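# Generic Hölder stability in value-at-risk optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value-at-risk is not locally Hölder continuous at any continuous distribution, and the known one-sided stability estimates for probabilistic constraints rest on constraint qualifications and growth conditions. We consider an arbitrary probabilistically constrained problem with upper semicontinuous data and bounded objective over a weakly compact subset of a separable Hilbert space. We add an arbitrarily small Gaussian linear term to the objective and measure decisions in the norm induced by its covariance. In the quadratic mean over this term and the probability level, the solution is then a globally Hölder continuous function of the distribution, of rate 1/2. The constant depends on the decision set only through its Gaussian width. For every distribution and almost all linear terms and levels, the solution is Hölder calm of rate 1/2. If the constraint function is Lipschitz in the decision with exponentially integrable modulus, then, for almost all thresholds as well, a suitable change of the level yields feasible decisions whose optimality error has order 4/3 in a Hellinger-type discrepancy, up to logarithms. Neither exponent can be improved.

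## 1 Introduction

A value-at-risk constraint asks a decision-dependent random return to reach a threshold $L$ with probability at least $p$. With the convention $\mathrm{VaR}_p(U)=\sup\{t\mid P(U\ge t)\ge p\}$, the relations $\mathrm{VaR}_p(U)\ge L$ and $P(U\ge L)\ge p$ are equivalent. In applications the underlying distribution is estimated or discretized, so one has to know how optimal decisions respond when it changes.

Quantitative answers were given by Römisch and Schultz [16] and by Henrion and Römisch [8], [9]; see [5] for first order dominance constraints. This theory has two limitations. First, it assumes metric regularity, or generalized concavity together with a Slater point, and it obtains the Hölder rate 1/2 from quadratic growth. These hypotheses are hard to verify for nonconvex problems and may fail for discrete distributions or decisions. Secondly, the estimates are one-sided: one of the two distributions is held fixed. Henrion [7, Th. 3.1] showed that the second limitation cannot be removed at any given level $p\in(0,1)$. The value-at-risk, which solves the simplest problem of this kind, is not locally Hölder continuous of any rate at any continuous distribution, even with respect to total variation.

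We show that both limitations disappear when the level and a linear term in the objective are treated as generic. No convexity, constraint qualification, growth condition or density is needed. Under the standing compactness and semicontinuity assumptions of Section 2, we obtain three results.

1. In the quadratic mean over the level and a Gaussian linear term, a two-sided Hölder estimate of rate 1/2 holds for *all pairs* of distributions (Corollary 2.3). If the objective is the Gaussian term alone, the constant is optimal up to an absolute factor for *every* decision set containing the origin (Proposition 2.4).
2. For every distribution and almost all data, the solution is Hölder calm of rate 1/2, with a universal tail bound for the modulus (Theorem 3.1). For the portfolio problems of [7], with dominance imposed on a compact range of levels in $(0,1)$, no artificial term is needed. The conclusion holds for almost every mean return vector and almost every translate of the benchmark quantile curve (Theorem 3.2).
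3. For constraints which are Lipschitz in the decision with exponentially integrable modulus, and for almost all data, the first order error of an approximate distribution can be removed by adjusting the level. For $N$ samples and events from a Vapnik–Chervonenkis class, the remaining error is $N^{-2/3}$ up to logarithms (Corollary 4.3).

Several ideas have precedents. Optimal values of inequality constrained programs are calm for almost all right-hand sides [4]. Generic regularity of solutions is known for smooth and for semi-algebraic programs; see [6] and its references. In finite dimension, the qualitative part of Theorem 3.1 could also be derived from Krylov's parabolic version of Alexandrov's theorem [11]. Smoothed bounds on the number of Pareto optima [2] are a discrete relative of Corollary 2.3. Closest to our method is Ota's work [14] on near-maximizers of a Gaussian process over a fixed set. From there we borrow the use, for this purpose, of the classical rotation of two independent Gaussian vectors (see [15]). The difficulty here is that the feasible set moves, possibly discontinuously. We control this motion by quantities which telescope along the nested feasible sets.

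## 2 A two-sided Hölder estimate in the quadratic mean

Let $Z\ne\{0\}$ be a nonempty weakly compact subset of a separable Hilbert space $\mathcal H$, endowed with the (metrizable) weak topology. Compact subsets of $\mathbb R^n$, including mixed-integer sets, are the main example. Let $f:Z\to\mathbb R$ be bounded and upper semicontinuous. Let $\Xi$ be a measurable space, and let $g:Z\times\Xi\to\mathbb R$ be upper semicontinuous in its first argument and measurable in its second. For $c\in\mathcal H$ and a probability measure $\mu$ on $\Xi$, we study
$$\max\{J_c(z)\mid z\in Z,\ \varphi_\mu(z)\ge p\},\tag{1}$$
where
$$J_c(z)=f(z)+\langle c,z\rangle,\qquad \varphi_\mu(z)=\mu(G(z,L)),\qquad G(z,L)=\{x\mid g(z,x)\ge L\}.$$
Joint constraints are covered by taking $g$ to be a minimum. By Fatou's lemma, $\mu(G(z,L))$ is upper semicontinuous in $(z,L)$. Distributions are compared by the discrepancy
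$$d(\mu,\nu)=\sup_{z\in Z}|\varphi_\mu(z)-\varphi_\nu(z)|.$$
It is bounded by the total variation distance and, for constraints of the form $Az\ge x$, by the Kolmogorov distance.

The vector $c$ is centered Gaussian with injective covariance operator $\Sigma$, and $\mathbb E$ denotes Gaussian expectation. We put
$$\|z\|_\Sigma^2=\mathbb E\langle c,z\rangle^2,\qquad h(c)=\max_{z\in Z}|\langle c,z\rangle|,\qquad W=(\mathbb Eh^2)^{1/2},$$
$$B=\sup f-\inf f,\qquad R=B+2W.$$
Thus $W$ is a Gaussian width of $Z$, and $J_c$ oscillates by at most $B+2h(c)$. Diameters refer to $\|\cdot\|_\Sigma$, so $\operatorname{diam}Z\le2W$; the empty set has diameter zero. A solution of (1) is $2h(c)$-optimal for the problem with $c=0$. The linear term therefore costs at most $2W$ on average, which can be made as small as desired.

The words "measure" and "almost all" refer to the Gaussian law for $c$ and to Lebesgue measure $|\cdot|$ for real parameters. The letter $C$ denotes absolute constants. The suprema integrated below are suprema of Borel functions over sections of Borel sets in Polish spaces. They are universally measurable, so Fubini's theorem applies.

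It is convenient to replace $\varphi_\mu$ by an arbitrary upper semicontinuous function $\varphi:Z\to\mathbb R$. Write
$$\bar p=\max\varphi,\qquad M(p)=\{z\in Z\mid \varphi(z)\ge p\},\qquad v(c,p)=\max_{M(p)}J_c,$$
with $v=-\infty$ for $p>\bar p$. For $\varepsilon,\delta\ge0$ define
$$S(c,p,\varepsilon,\delta)=\{z\in M(p-\varepsilon)\mid J_c(z)\ge v(c,p+\varepsilon)-\delta\}.\tag{2}$$
If $\varphi$ is changed uniformly by at most $\varepsilon$, the new feasible set lies between $M(p+\varepsilon)$ and $M(p-\varepsilon)$. Hence (2) contains the solutions of *all* problems obtained by changing $\varphi$ by at most $\varepsilon$ and $f$ by at most $\delta/2$.

We first need a one-dimensional inequality. It is an analytic form of Mamikon's theorem on the area swept by tangent segments [1]. A star denotes the Fenchel conjugate.

**Lemma 2.1** *Let $V_1\le V_2$ be finite convex functions on $\mathbb R$ with finite conjugates, and let $I$ be a compact interval. Denote by $\lambda(\theta)$ the length of the interval $\{a\in I\mid V_2^*(a)\le a\theta-V_1(\theta)\}$. Then*
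$$\int_{\mathbb R}\lambda(\theta)^2\,d\theta\le8\int_I\big(V_1^*(a)-V_2^*(a)\big)\,da.$$

**Proof.** For fixed $a$, the concave function $\theta\mapsto a\theta-V_1(\theta)$ has supremum $V_1^*(a)$. Its total variation above the level $V_2^*(a)$ therefore satisfies
$$\int_{\{\theta\,\mid\, a\theta-V_1(\theta)\ge V_2^*(a)\}}|a-V_1'(\theta)|\,d\theta\le2\big(V_1^*(a)-V_2^*(a)\big).$$
Integrate over $a\in I$ and interchange the integrals. The claim follows because the integral of $a\mapsto|a-V_1'(\theta)|$ over an interval of length $\lambda$ is at least $\lambda^2/4$. ∎

To reduce (1) to one dimension, let $c'$ be an independent copy of $c$ and put
$$c_\theta=c\cos\theta+c'\sin\theta,\qquad c'_\theta=-c\sin\theta+c'\cos\theta,\qquad k=\big(h(c)^2+h(c')^2\big)^{1/2}.$$
For each $\theta$, the pair $(c_\theta,c'_\theta)$ has the law of $(c,c')$. Moreover, $h(c_\theta)\le k$, $h(c'_\theta)\le k$, $\mathbb Ek^2=2W^2$, and $k>0$ almost surely. For $z\in Z$, the function $\psi_z(\theta)=J_{c_\theta}(z)+k\theta^2/2$ satisfies
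$$\psi_z'(\theta)=\langle c'_\theta,z\rangle+k\theta,\qquad \psi_z''(\theta)=k-\langle c_\theta,z\rangle\ge0.\tag{3}$$
Consequently, for $q\le\bar p$,
$$V_q(\theta)=\max_{z\in M(q)}\psi_z(\theta)=v(c_\theta,q)+k\theta^2/2$$
is convex and has a finite conjugate.

**Theorem 2.2** *For every upper semicontinuous $\varphi$ and all $\varepsilon,\delta\ge0$,*
$$\mathbb E\int_0^1\big(\operatorname{diam}S(c,p,\varepsilon,\delta)\big)^2\,dp\le36\,WR\,\varepsilon+12\,W\delta.$$

**Proof.** The set (2) is empty for $p>\bar p+\varepsilon$. The levels in $(\bar p-\varepsilon,\bar p+\varepsilon]$ contribute at most $8W^2\varepsilon\le4WR\varepsilon$. It remains to consider $p\in Q:=[0,1]\cap(-\infty,\bar p-\varepsilon]$. Put
$$D(c,c',p)=\sup\{\langle c',z-z'\rangle\mid z,z'\in S(c,p,\varepsilon,\delta)\}.$$
The mean of $D^2$ with respect to $c'$ is at least the squared diameter of (2).

Fix $c,c'$ and $\Theta>0$. Let $\theta\in[0,\Theta]$, $z\in S(c_\theta,p,\varepsilon,\delta)$ and $a=\psi_z'(\theta)$. By (3), $a\in I:=[-k,k+k\Theta]$. For all $t\in\mathbb R$,
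$$V_{p-\varepsilon}(t)\ge\psi_z(t)\ge\psi_z(\theta)+a(t-\theta)\ge V_{p+\varepsilon}(\theta)-\delta+a(t-\theta).$$
This means that $V^*_{p-\varepsilon}(a)\le a\theta-(V_{p+\varepsilon}(\theta)-\delta)$. Since $\psi_z'(\theta)-\psi_{z'}'(\theta)=\langle c'_\theta,z-z'\rangle$, Lemma 2.1 applied to the functions $V_{p+\varepsilon}-\delta\le V_{p-\varepsilon}$ gives
$$\int_0^\Theta D(c_\theta,c'_\theta,p)^2\,d\theta\le8\int_I\big(V^*_{p+\varepsilon}(a)-V^*_{p-\varepsilon}(a)+\delta\big)\,da.$$
Any two functions $V_q$ differ uniformly by at most $B+2k$. Hence $q\mapsto V_q^*(a)$ is nondecreasing with oscillation at most $B+2k$. The integral over $p\in Q$ of the last integrand is therefore at most $2\varepsilon(B+2k)+\delta$. Taking expectations, we obtain
$$\Theta\;\mathbb E\int_Q D^2\,dp\le8(\Theta+2)\,\mathbb E\big[2\varepsilon k(B+2k)+\delta k\big].$$
Divide by $\Theta$ and let $\Theta\to\infty$. Since $\mathbb Ek\le\sqrt2\,W$, the resulting bound is at most $32WR\varepsilon+12W\delta$. ∎

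With $\varepsilon=\delta=0$, the theorem shows that (1) has at most one solution for almost all $(c,p)$. We denote it by $z_\mu(c,p)$. Since $z_\mu$ and $z_\nu$ both belong to $S(c,p,d(\mu,\nu),0)$, we arrive at the two-sided estimate.

**Corollary 2.3** *For any two probability measures $\mu,\nu$,*
$$\mathbb E\int\|z_\mu(c,p)-z_\nu(c,p)\|_\Sigma^2\,dp\le36\,WR\;d(\mu,\nu),\tag{4}$$
*where the integral extends over the levels $p\in[0,1]$ at which both problems are feasible.*

The constant depends neither on the distributions nor on $g$. For the portfolio simplex in $\mathbb R^n$ and $\Sigma=\sigma^2I$, one has $W\le2\sigma\sqrt{\log 2n}$. In the Euclidean norm, (4) then holds with the constant $C(\log 2n+\sigma^{-1}B\sqrt{\log 2n})$.

The next result shows that the Gaussian width is the correct quantity for every decision set. Its assumption $0\in Z$ only fixes a translation.

**Proposition 2.4** *Let $f=0$ and $0\in Z$. The smallest constant which can replace $36WR$ in (4), simultaneously for all $g,\mu,\nu$, lies between $W^2/6$ and $72W^2$. No higher power of $d(\mu,\nu)$ is possible in (4).*

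**Proof.** The upper bound is (4). For the lower bound, take distinct points $z_1,\dots,z_m\in Z$. Let $\chi(z_i)=(m+1-i)/m$ and $\chi=-1$ elsewhere, and put $g(z,x)=L+\chi(z)-x$. Let $\mu$ and $\nu$ be uniform on $[0,1]$ and $[\varepsilon,1+\varepsilon]$, where $0<\varepsilon<1/m$. Then $d(\mu,\nu)=\varepsilon$.

For $p\in(\chi(z_{i+1})-\varepsilon,\chi(z_{i+1})]$, the two feasible sets are $\{z_1,\dots,z_{i+1}\}$ and $\{z_1,\dots,z_i\}$. Write $v_i=\max_{j\le i}\langle c,z_j\rangle$, and let $\zeta_i$ be the almost surely unique maximizer. The left-hand side of (4) is at least $\varepsilon\Delta$, where
$$\Delta=\sum_{i<m}\mathbb E\|\zeta_{i+1}-\zeta_i\|_\Sigma^2.$$
Since $\Delta$ does not depend on $\varepsilon$ and is positive for $m\ge2$, no higher power of $d$ is possible.

The Lipschitz function $u=v_{i+1}-v_i$ has gradient $\zeta_{i+1}-\zeta_i$. Almost surely, if $u$ or its gradient is nonzero, then $\zeta_{i+1}=z_{i+1}$. Gaussian integration by parts therefore gives
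$$\mathbb E\langle\Sigma\zeta_{i+1},\zeta_{i+1}-\zeta_i\rangle=\mathbb E[\langle c,z_{i+1}\rangle u]=\mathbb E[v_{i+1}u]\ge\tfrac12\mathbb E[v_{i+1}^2-v_i^2].$$
Twice the left-hand side equals $\mathbb E[\|\zeta_{i+1}-\zeta_i\|_\Sigma^2+\|\zeta_{i+1}\|_\Sigma^2-\|\zeta_i\|_\Sigma^2]$. Summing over $i$ and using $\mathbb Ev_1^2=\|z_1\|_\Sigma^2$, we get
$$\Delta\ge\mathbb Ev_m^2-r^2,\qquad\text{where } r=\sup_{z\in Z}\|z\|_\Sigma.$$
Let the points run through a dense sequence in $Z$ with $z_1=0$. Then $\mathbb Ev_m^2$ increases to $\mathbb E(\max_Z\langle c,\cdot\rangle)^2$, which is at least $W^2/2$ by symmetry of $c$. On the other hand, the two points $0,z$ give $\Delta=\|z\|_\Sigma^2/2$. The best constant is thus at least $\max\{W^2/2-r^2,\ r^2/2\}\ge W^2/6$. ∎

## 3 Hölder calmness for almost all data

By [7, Th. 3.1], the average in (4) cannot be replaced by a pointwise two-sided estimate. The one-sided estimate, however, does hold pointwise for almost all data. This requires control of all $\varepsilon$ at once. For $p\le\bar p$ define
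$$K(c,p)=\sup_{\varepsilon>0}\frac{\operatorname{diam}S(c,p,\varepsilon,R\varepsilon)}{\sqrt{WR\varepsilon}},\qquad K_v(c,p)=\sup_{\varepsilon>0}\frac{v(c,p-\varepsilon)-v(c,\min\{p+\varepsilon,\bar p\})}{R\varepsilon}.$$

**Theorem 3.1** *For every upper semicontinuous $\varphi$ and every $\lambda>0$, the set*
$$\{(c,p)\mid 0\le p\le\min\{1,\bar p\},\ K(c,p)+K_v(c,p)>\lambda\}$$
*has measure at most $C/\lambda$.*

*In particular, let $\mu$ be arbitrary and $\varphi=\varphi_\mu$. For almost all $(c,p)$ for which (1) is feasible, one has $p<\bar p$, both moduli are finite, and the solution $z_\mu$ is unique. For every $\nu$ with $d(\mu,\nu)\le\bar p-p$, the perturbed problem is solvable, and each of its solutions $\tilde z$ satisfies*
$$\|\tilde z-z_\mu\|_\Sigma\le K(c,p)\sqrt{WR\,d(\mu,\nu)},\qquad |J_c(\tilde z)-J_c(z_\mu)|\le K_v(c,p)\,R\,d(\mu,\nu).$$

**Proof.** The function $p\mapsto v(c,\min\{p,\bar p\})$ is monotone with oscillation at most $B+2h(c)$. The Hardy–Littlewood maximal inequality bounds $|\{p\mid K_v(c,p)>\lambda\}|$ by $C(B+2h(c))/(R\lambda)$. Taking expectations proves the tail bound for $K_v$.

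For $K$ we may assume $\lambda\ge8$ and $p<\bar p$. Put $\varepsilon_0=\min\{W/R,\bar p-p\}\le1/2$. For $\varepsilon>\varepsilon_0$, the quotient defining $K$ is at most $2\sqrt{W/(R\varepsilon_0)}$. This exceeds $\lambda$ only if $\bar p-p<2/\lambda^2$. It therefore suffices to treat the supremum $K_0$ over $0<\varepsilon\le\varepsilon_0$.

Define $K'(c,c',p)$ like $K_0$, with $|\langle c',z-z'\rangle|$ in place of $\|z-z'\|_\Sigma$. A standard normal variable exceeds $1/2$ in absolute value with probability greater than $1/2$. Thus $K_0(c,p)>2\lambda$ implies $K'(c,c',p)>\lambda$ with probability greater than $1/2$ in $c'$. It remains to prove the tail bound for $K'$.

Fix $c,c'$ and consider the measure
$$\mathfrak m(d\theta,dq)=V_q''(d\theta)\,dq\quad\text{on }[-1,2]\times[-1,\min\{1,\bar p\}].$$
By (3), the slopes of $V_q$ at $\theta$ lie within $k$ of $k\theta$. Hence $\mathfrak m$ has mass at most $10k$. For $\varepsilon>0$ put $\eta=\sqrt{R\varepsilon/W}$, and define
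$$\mathfrak m^*(\theta,p)=\sup_{\varepsilon>0}\frac{\mathfrak m\big([\theta-\eta,\theta+\eta]\times[p-2\varepsilon,p+2\varepsilon]\big)}{8\eta\varepsilon}.$$
These rectangles are the balls of radius $\sqrt\varepsilon$ for the metric $\max\{\sqrt{W/R}\,|\theta-\theta'|,\sqrt{|q-q'|/2}\}$. Their area is proportional to the cube of the radius. Vitali's covering lemma thus yields
$$|\{\mathfrak m^*>t\}|\le Ck/t\qquad(t>0).\tag{5}$$

Now let $\theta\in[0,1]$ and $\varepsilon\le\varepsilon_0$, so that $\eta\le1$, and let $z,z'\in S(c_\theta,p,\varepsilon,R\varepsilon)$. For each $q\in[p-2\varepsilon,p-\varepsilon]$, both points belong to $M(q)$. They are $\omega$-optimal there for $J_{c_\theta}$, with $\omega=(2K_v(c_\theta,p)+1)R\varepsilon$. Convexity of $\psi_z$ and $\psi_{z'}$ gives
$$V_q(\theta+\eta)\ge V_q(\theta)-\omega+\eta\psi_z'(\theta),\qquad V_q(\theta-\eta)\ge V_q(\theta)-\omega-\eta\psi_{z'}'(\theta).$$
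Adding these inequalities, we find
$$\langle c'_\theta,z-z'\rangle\le V_q''([\theta-\eta,\theta+\eta])+2\omega/\eta.$$
Average over $q$ and divide by $\sqrt{WR\varepsilon}$. The result is
$$K'(c_\theta,c'_\theta,p)\le8\,\mathfrak m^*(\theta,p)/W+4K_v(c_\theta,p)+2.$$
By (5), the bound $\mathbb Ek\le\sqrt2W$ and the tail bound for $K_v$, the right-hand side exceeds $\lambda$ on a set of $(c,c',\theta,p)$ of measure at most $C/\lambda$. Since the law of $(c_\theta,c'_\theta)$ does not depend on $\theta$, this is the required bound for $K'$.

The remaining assertions follow from the observation after (2). ∎

By adding constants to $\varphi$, one may replace $[0,1]$ by any unit interval. In $\mathbb R^n$ the theorem also covers local solutions. Indeed, apply it to the intersections of $Z$ with the countably many closed balls of rational center and radius. For almost all $(c,p)$, every local solution is then strict, and every sufficiently close distribution $\nu$ admits a local solution at distance $O(\sqrt{d(\mu,\nu)})$ from it.

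We now turn to the portfolio problems of [7]. There the cost vector is the mean return, so it enters the constraint as well. Let $Z\subset\mathbb R^n$ be compact, let $\xi$ be any integrable centered random vector, and put $X=c+\xi$. For a nonempty bounded set $\Gamma\subset\mathbb R^2$, consider
$$\max\{E\langle z,X\rangle\mid z\in Z,\ P(\langle z,X\rangle\ge L+t)\ge p+s\ \ \forall(t,s)\in\Gamma\}.\tag{6}$$
The choice $\Gamma=\{(0,0)\}$ gives a single VaR-constraint. The choice $\Gamma=\{(\mathrm{VaR}_s(Y),s)\mid s\in I\}$, with $I\subset(0,1)$ compact, gives first order dominance over a benchmark $Y$ at the levels in $I$. In that case $(L,p)$ translates the quantile curve of the benchmark.

For an integrable random vector $\tilde X$, let $d_0(X,\tilde X)$ be the infimum of all $\varepsilon>0$ such that, for all $z\in Z$ and $t\in\mathbb R$, one has $|E\langle z,X\rangle-E\langle z,\tilde X\rangle|\le\varepsilon$ and
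$$P(\langle z,X\rangle\ge t+\varepsilon)-\varepsilon\le P(\langle z,\tilde X\rangle\ge t)\le P(\langle z,X\rangle\ge t-\varepsilon)+\varepsilon.$$
Thus portfolio returns are compared only by their means and in the Lévy metric.

**Theorem 3.2** *Fix $\xi$, $Z$ and $\Gamma$. For Lebesgue almost all $(c,L,p)$ for which (6) is feasible, it has a unique solution $z^*$, and there are $\kappa,\varepsilon_1>0$ with the following property. If $d_0(X,\tilde X)<\varepsilon_1$, then (6) with $\tilde X$ in place of $X$ is solvable, and each of its solutions satisfies $\|\tilde z-z^*\|\le\kappa\sqrt{d_0(X,\tilde X)}$.*

**Proof.** Let $F(L,p)$ be the feasible set of (6) with $\xi$ in place of $X$. It decreases in both arguments and has a closed graph. A point $z$ is feasible for (6) exactly if $z\in F(L-\langle c,z\rangle,p)$. The optimal value $w=w(c,L,p)$ is upper semicontinuous, and it is nonincreasing in $L$ and $p$.

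For each $l\in\mathbb R$, apply Theorem 3.1 with $f=0$, $\Sigma=I$ and $\varphi(z)=\max\{s\mid z\in F(l+s,s)\}$. By Fubini's theorem, for almost all $(c,L',p)$ with $F(L',p)\neq\emptyset$,
$$\operatorname{diam}\Big\{z\in F(L'-\varepsilon,p-\varepsilon)\ \Big|\ \langle c,z\rangle\ge\max_{F(L',p)}\langle c,\cdot\rangle-\varepsilon\Big\}=O(\sqrt\varepsilon).\tag{7}$$
For fixed $(c,p)$, the map $L\mapsto L-w(c,L,p)$, defined where (6) is feasible, has a 1-Lipschitz inverse on its range. Preimages of null sets under this map are therefore null. Hence (7) holds at $L'=L-w$ for almost all feasible $(c,L,p)$.

At this value of $L'$, the maximum in (7) equals $w$. Indeed, solutions of (6) belong to $F(L',p)$, and a point of $F(L',p)$ with $\langle c,z\rangle>w$ would be feasible for (6).

Next, $w$ is monotone along each diagonal line in the $(L,p)$-plane. Thus, for almost all feasible $(c,L,p)$, there is $a<\infty$ such that $|w(c,L+s,p+s)-w|\le a|s|$ for small $|s|$.

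Let $\varepsilon>d_0(X,\tilde X)$ be small. The perturbed feasible set lies between the feasible sets of (6) at $(L+\varepsilon,p+\varepsilon)$ and at $(L-\varepsilon,p-\varepsilon)$. It is nonempty and compact, and each perturbed solution satisfies
$$w-(a+2)\varepsilon\le\langle c,\tilde z\rangle\le w+a\varepsilon,\qquad \tilde z\in F\big(L'-(a+1)\varepsilon,\ p-\varepsilon\big).$$
So $\tilde z$ and all solutions of (6) lie in the set in (7), with $(a+2)\varepsilon$ in place of $\varepsilon$. Letting $\varepsilon\downarrow d_0(X,\tilde X)$ gives the estimate, and the case $\tilde X=X$ gives uniqueness. ∎

Some restriction on the range of levels is necessary. If dominance over a nondegenerate normal benchmark is imposed at all levels, as in [7], then every bounded approximation $\tilde X$ makes the problem infeasible.

## 4 The gain from adjusting the probability level

A solution computed from an approximate distribution $\nu$ need not be feasible for $\mu$. The usual remedy is to raise the level by a safety margin; compare [12]. By Theorem 3.1, this generically costs $O(d(\mu,\nu))$ in the objective. We show that the right choice of the level leaves only an error of higher order.

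In this section we assume that
$$|g(z,x)-g(z',x)|\le\Lambda(x)\|z-z'\|_\Sigma\qquad(z,z'\in Z)\tag{8}$$
for a measurable function $\Lambda$. In $\mathbb R^n$, one can take $\Lambda$ constant for constraints $Az\ge x$, and proportional to $\|x\|$ for portfolio returns. We use the Hellinger-type discrepancy
$$\rho(\mu,\nu)=\sup\Big\{\big|\sqrt{\mu(D)}-\sqrt{\nu(D)}\big|\ \Big|\ D=G(z',L)\setminus G(z,L),\ z,z'\in Z,\ L\in\mathbb R\Big\}.$$
The mechanism behind the higher order is familiar from cube root asymptotics [10] and from margin conditions [13]: nearby decisions disagree on few scenarios. In those works the required regularity is assumed. Here it will follow from genericity.

We first need a counterpart of Theorem 2.2 in which one integrates over objective values instead of levels. For $y\in\mathbb R$ and $\omega>0$, let
$$A(y,\omega)=\{z\in Z\mid J_c(z)\ge y,\ v(c,\varphi(z))<y+\omega\}.$$

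**Lemma 4.1** *If $r\ge4\sqrt{W\omega}$, then $\ \mathbb E\,|\{y\mid\operatorname{diam}A(y,\omega)>r\}|\le CWR\,\omega/r^2$.*

**Proof.** We may assume $r<2W$, so that $\omega\le r/8\le R$. Choose $\eta\in(0,\pi/2)$ with $\sin\eta=2\sqrt{2\pi}\,\omega/r$, and put $\beta=1-\cos\eta\le8\pi\omega^2/r^2$. Let $\mathcal Pu(c)$ be the mean of $u(c_\eta)$ with respect to $c'$. Since $(c,c_\eta)$ is exchangeable, $\mathcal P$ is symmetric in $L^2$.

For $q\le\bar p$, put $v_q=v(\cdot,q)$ and $U_q=\mathcal Pv_q+\beta h$. For $z,z'\in M(q)$, the identity $\mathbb E\max\{\langle c',z\rangle,\langle c',z'\rangle\}=\|z-z'\|_\Sigma/\sqrt{2\pi}$ gives
$$U_q(c)\ge\min\{J_c(z),J_c(z')\}+2\omega\|z-z'\|_\Sigma/r.\tag{9}$$
In particular, $U_q\ge v_q$. Suppose that $z,z'\in A(y,\omega)$ are more than $r$ apart. Then (9), with $q=\min\{\varphi(z),\varphi(z')\}$, shows that
$$y+\omega\in\big(v_q(c),\,U_q(c)-\omega\big).$$
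We therefore bound the expected length of the union of these intervals over $q$. The sets $\{(c,t)\mid v_q(c)<t<U_q(c)-\omega\}$ are open, so countably many have the same union. By monotone convergence it suffices to consider finitely many. Number them so that $v_1\le\dots\le v_m$; then also $U_1\le\dots\le U_m$.

If $t\in(v_j,U_j-\omega)$, let $i\ge j$ be the largest index with $v_i<t$. Then $U_i-v_i>\omega$. Moreover, $t\in(v_i,v_{i+1}]$ if $i<m$, and $t\in(v_m,U_m)$ if $i=m$. The union thus has length at most
$$\frac1\omega\sum_{i<m}(v_{i+1}-v_i)(U_i-v_i)+(U_m-v_m).\tag{10}$$
The last term has mean $\beta\,\mathbb Eh\le\beta W$.

For the sum, define $\Phi(u)=\mathbb E[u(\mathcal Pu-u)]+2\beta\,\mathbb E[hu]$. By symmetry of $\mathcal P$,
$$\Phi(v_{i+1})-\Phi(v_i)=\mathbb E\big[(v_{i+1}-v_i)\big((U_i-v_i)+(U_{i+1}-v_{i+1})\big)\big].$$
Hence the sum in (10) has mean at most $\Phi(v_m)-\Phi(v_1)$. Finally,
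$$0\le\mathbb E[v_i(v_i-\mathcal Pv_i)]=\tfrac12\mathbb E\big(v_i(c_\eta)-v_i(c)\big)^2\le\tfrac12\mathbb E\,h(c_\eta-c)^2=\beta W^2.$$
Together with $v_m-v_1\le B+2h$, this gives $\Phi(v_m)-\Phi(v_1)\le\beta W^2+2\beta WR$. The mean of (10) is therefore at most $4\beta WR/\omega$. ∎

Suppose that (1) is feasible. We say that $\nu$ *recovers* (1) *within* $\tau$ if there is a level $p'$ such that the problem with $(\nu,p')$ in place of $(\mu,p)$ is solvable, and all its solutions are feasible and $\tau$-optimal for (1).

**Theorem 4.2** *Assume (8). Let $\mu$ be arbitrary, let $\rho,\ell>0$ and $0<\tau\le R$, and put $\alpha=\mu(\Lambda>\ell)$. There is a set $\mathcal B\subset\mathcal H\times[0,1]^2$ of measure at most*
$$C\,\frac{R\rho}{\tau}\Big((\ell^2W\tau)^{1/4}+\sqrt{\tau/R}+\sqrt\alpha+\rho\Big)\tag{11}$$
*with the following property. If $(c,L,p)\in(\mathcal H\times[0,1]^2)\setminus\mathcal B$ and (1) is feasible, then every $\nu$ with $\rho(\mu,\nu)\le\rho$ recovers (1) within $\tau$.*

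**Proof.** Write $\varphi=\varphi_\mu$, and suppress the dependence on $c$ and $L$ where possible. Put
$$\pi_L(y)=\max\{\mu(G(z,L))\mid z\in Z,\ J_c(z)\ge y\},$$
with $\max\emptyset=0$. This function takes values in $[0,1]$ and is nonincreasing in $L$ and $y$. For $T>0$ define
$$r=\operatorname{diam}A(y,3T),\qquad b_1=\pi_L(y)-\pi_L(y+3T),\qquad b_2=\pi_{L-\ell r}(y)-\pi_L(y),$$
$$e(y,T)=4\rho\sqrt{\alpha+b_1+b_2}+2\rho^2.$$

Let $z,z'\in A(y,3T)$. A point with objective value at least $y+3T$ cannot belong to $M(\varphi(z))$, so $\varphi(z)\ge\pi_L(y+3T)$. By (8),
$$\mu\big(G(z',L)\setminus G(z,L)\big)\le\alpha+\mu(G(z,L-\ell r))-\varphi(z)\le\alpha+b_1+b_2.$$
The same holds with $z$ and $z'$ interchanged. For both difference sets $D$ we have $|\nu(D)-\mu(D)|\le2\rho\sqrt{\mu(D)}+\rho^2$. Consequently,
$$z,z'\in A(y,3T),\quad\varphi_\nu(z')\le\varphi_\nu(z)\quad\Longrightarrow\quad\varphi(z')\le\varphi(z)+e(y,T).\tag{12}$$

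Next we estimate $e$ on average. Let $Y_T=[\inf J_c-\tau-T,\ \max J_c-T]$, and let $\mathfrak m$ be the product measure on the triples $(c,L,y)$ with $L\in[0,1]$ and $y\in Y_T$. Its mass is at most $2R$. Monotonicity of $\pi$ in $y$ and in $L$, respectively, gives
$$\int b_1\,d\mathfrak m\le3T,\qquad\int\big(\pi_{L-t}(y)-\pi_L(y)\big)\,d\mathfrak m\le2Rt\quad(t>0).$$
Put $r_i=2^i\sqrt{48WT}$. Split the domain into $D_0=\{r\le r_0\}$ and $D_i=\{r_{i-1}<r\le r_i\}$ for $i\ge1$. Lemma 4.1, applied for each $L$, gives $\mathfrak m(D_i)\le CR\,4^{-i}$. By the Cauchy–Schwarz inequality on each $D_i$,
$$\int\sqrt{b_2}\,d\mathfrak m\le\sum_{i\ge0}\big(\mathfrak m(D_i)\,2R\ell r_i\big)^{1/2}\le CR(\ell^2WT)^{1/4}.$$
Similarly, $\int\sqrt{b_1}\,d\mathfrak m\le\sqrt{6RT}$. Thus $T^{-1}\int e\,d\mathfrak m$ is bounded by (11) with $T$ in place of $\tau$.

For each $T=2^j\tau$, $j\ge0$, averaging over translates provides a grid $\mathcal G_T=a_T+T\mathbb Z$ such that
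$$\mathbb E\int_0^1\sum_{y\in\mathcal G_T\cap Y_T}e(y,T)\,dL\le\frac1T\int e\,d\mathfrak m.$$
Let $\mathcal B$ consist of all $(c,L,p)$ such that $|p-\pi_L(y+T)|\le e(y,T)$ for one of these $T$ and some $y\in\mathcal G_T\cap Y_T$. Summing the geometric series in $j$ bounds its measure by (11). Note that $\mathcal B$ does not depend on $\nu$.

Finally, let $(c,L,p)\notin\mathcal B$ be feasible, and let $\rho(\mu,\nu)\le\rho$. Put
$$y_0=v(c,p)-\tau,\qquad p'=\max\{\varphi_\nu(z)\mid z\in Z,\ J_c(z)\ge y_0\}.$$
The problem with $(\nu,p')$ is solvable, and each solution $\tilde z$ satisfies $J_c(\tilde z)\ge y_0$. It remains to exclude the case $q:=\varphi(\tilde z)<p$.

In that case $v(c,q)\ge y_0+\tau$. Choose $T=2^j\tau$ with $T\le v(c,q)-y_0<2T$, and $y\in\mathcal G_T$ with $y\le y_0<y+T$. Then
$$y\in Y_T,\qquad y+T\le v(c,q)<y+3T.$$
Every $z$ with $J_c(z)\ge y_0$ and $\varphi(z)\ge q$ lies in $A(y,3T)$; this includes $\tilde z$. Every such $z$ also satisfies $\varphi_\nu(z)\le p'\le\varphi_\nu(\tilde z)$, so $\varphi(z)\le q+e(y,T)$ by (12).

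Apply this to a solution of (1) and to a maximizer defining $\pi_L(y+T)$. The latter qualifies because $v(c,q)\ge y+T>y_0$. It follows that both $p$ and $\pi_L(y+T)$ belong to $[q,q+e(y,T)]$. This contradicts $(c,L,p)\notin\mathcal B$. ∎

**Corollary 4.3** *Assume (8) with $\int e^{a\Lambda}\,d\mu<\infty$ for some $a>0$. For almost all $(c,L,p)$ for which (1) is feasible, the following statements hold.*

*(i) For all sufficiently small $\rho>0$, every $\nu$ with $\rho(\mu,\nu)\le\rho$ recovers (1) within $C\rho^{4/3}|\log\rho|^3$.*

*(ii) If the sets $G(z,L)$ form a Vapnik–Chervonenkis class with the usual measurability properties, then almost surely the empirical measure $\mu_N$ of $N$ independent samples recovers (1) within $O(N^{-2/3}\log^4N)$ for all large $N$.*

**Proof.** Apply Theorem 4.2 with $\rho_j=2^{-j}$, $\tau_j=j^3\rho_j^{4/3}$ and $\ell_j=j/a$, for large $j$. Then $\alpha=O(e^{-j})$, and (11) is $O(j^{-7/4})$. The Borel–Cantelli lemma proves (i) for $L\in[0,1]$. Adding integers to $g$ covers the remaining thresholds.

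The difference sets $D$ again form a Vapnik–Chervonenkis class, say of dimension at most $V$, where $V\ge1$. By the relative deviation inequalities [3, Th. 5.1], for $N\ge2$ and with probability at least $1-N^{-2}$,
$$|\mu_N(D)-\mu(D)|\le C\sqrt{\max\{\mu(D),\mu_N(D)\}\,V\log N/N}\quad\text{for all }D.$$
Hence $\rho(\mu,\mu_N)=O(\sqrt{\log N/N})$ almost surely, and (ii) follows from (i). ∎

In $\mathbb R^n$, statement (ii) applies to joint constraints $Az\ge x$ under every distribution, and to portfolio constraints whose returns have an exponential moment. The level $p'$ depends on $\mu$, and we do not claim that it can be found from the same sample. The result says that the one-parameter family of sample problems contains a member whose solutions are feasible and considerably better than $N^{-1/2}$-optimal.

We close by showing that the exponents in Theorem 3.1 and Corollary 4.3 (i) cannot be increased, even for a convex quadratic program.

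**Example 4.4** Let $Z=[-1,1]^2$, $\Sigma=I$ and $f(z)=-z_1^2/2-z_1-z_2$. Let $\mu$ be uniform on $\{1,2\}\times[-2,2]$, and put $g(z,(i,x))=z_i-x$. For $L\in[0,1]$, the constraint reads $z_1+z_2\ge s$, where $s=8p-4+2L$. Consider the data with $|c_1|,|c_2|,|s|\le1/10$, which have positive measure. With $a=c_1-c_2$ and $b=1-c_2$,
$$J_c(z)=\tfrac12a^2-\tfrac12(z_1-a)^2-b(z_1+z_2),$$
so the solution is $z^*=(a,s-a)$.

For $0<r\le1/10$, let $\chi(t)=2r\max\{0,\ r-|t-a-r|\}$. Obtain $\nu$ from $\mu$ by multiplying the density on $\{1\}\times[-2,2]$ by $1+\chi'(x+L)$. Then $\varphi_\nu(z)=\varphi_\mu(z)+\chi(z_1)/8$. An interval of length $l$ has $\mu$-mass $l/8$, and this mass changes by at most $r\min\{l,r\}/4$. Therefore
$$d(\mu,\nu)\le r^2/4,\qquad\rho(\mu,\nu)\le r^{3/2}.$$

Along a level curve of $\varphi_\nu$, the objective equals $-\frac12(z_1-a)^2+b\chi(z_1)$ up to a constant. This is strictly increasing for $|z_1-a|<r$. Hence no solution for $\nu$, at any level, satisfies both $|z_1-a|<r$ and $|z_2|<1$.

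Every solution for $\nu$ thus has distance at least $r\ge2\sqrt{d(\mu,\nu)}$ from $z^*$. If it is feasible for $\mu$, its loss is $\frac12(z_1-a)^2+b(z_1+z_2-s)$. A loss below $r^2/2$ would force both excluded inequalities. The loss is therefore at least $r^2/2\ge\rho(\mu,\nu)^{4/3}/2$.
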